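# The worst-case GMRES for random unitary matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much slower GMRES becomes on a random unitary matrix when the initial residual is chosen with knowledge of the matrix. For a Haar distributed matrix of order $n$, a fixed unit initial residual leads to a residual norm of order $(1-k/n)^{1/2}$ in step $k$. We prove that the worst-case residual norm is of order $(1-k/n)^{1/4}$, in the mean and in probability, with constants independent of $n$ and $k<n$. This square-root relation holds for all circular $\beta$-ensembles with $\beta>1/2$ and their standard Dirichlet spectral weights. For these ensembles we also show that the rescaled worst-case norm in step $n-1$ has a Weibull limit law. For the circular orthogonal ensemble we find its distribution for every $n$: it exceeds $t\in[0,1]$ with probability $(1-t^2)^{(n-1)/2}$.

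*Key words:* GMRES, worst-case convergence, circular ensembles, min-max problem, multiplicative chaos

*AMS subject classification:* 65F10, 60B20, 41A10, 42C05

## 1 Introduction

For a normal matrix, the largest residual norm that GMRES [18] can produce in step $k$ from a unit initial residual is the value of a min-max problem on the eigenvalues [6, 9]. Liesen and Tichý [14] evaluated this worst-case norm $\|r_k^w\|$ for $k=n-1$, where $n$ is the order of the matrix. They also noted that in each step it exceeds an "average" residual norm by a factor of at most $n^{1/2}$.

This comparison is informative when GMRES converges quickly. For unitary matrices, however, the total reduction before the last step can be smaller than $n^{1/2}$. Roots of unity permit complete stagnation [22], and an experiment in [14, Section 4] with random eigenvalues on the unit circle shows slow convergence. This suggests a question that seems not to have been raised: *what is the worst-case GMRES residual norm of a typical unitary matrix, and how is it related to the norm $\|r_k\|$ obtained from an initial residual fixed in advance?*

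We show that for Haar distributed matrices $\|r_k^w\|$ is of the order of $\|r_k\|^{1/2}$. The statement holds in probability for each step, with constants independent of $k$ and $n$, and it extends to the circular $\beta$-ensembles with $\beta>1/2$. In step $n-1$ we obtain the limit distribution of the worst-case norm for these ensembles, and its exact distribution for $\beta=1$.

Chen, Greenbaum and Trogdon [1] analyzed GMRES for shifted Ginibre matrices with $k$ fixed and $n\to\infty$. For unitary matrices the relevant steps are those with $k$ comparable to $n$. The behavior for a fixed initial residual can be read off from the work of Killip and Nenciu [11].

For the worst case, the closest results come from outside numerical analysis. By [14], $1/\|r_{n-1}^w\|=\sum_j|\chi'(\lambda_j)|^{-1}$, where $\chi$ is the characteristic polynomial. The mean of this sum for Haar unitary matrices is contained in a formula of Hughes, Keating and O'Connell [7], and its symplectic version arises in number theory [8]. Extending work that began with Webb [21], Lambert and Najnudel [12] proved that the normalized measures $|\chi(e^{\mathbf i\theta})|^\gamma d\theta$ converge to Gaussian multiplicative chaos for $\gamma>-1$ and $\gamma^2<2\beta$. Our sum corresponds to the excluded exponent $\gamma=-1$, where the mass concentrates on the eigenvalues, and our limit theorem builds on their work. We are not aware of earlier versions of the exact distribution or of the estimates for a general step.

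Section 2 contains a dual form of the min-max problem, the random model, and the results we quote. The main theorems are proved in Section 3 and discussed in Section 4. Independent eigenvalues are treated in the Appendix. Rounding errors are not considered.

## 2 Basic concepts

We write $\mathbb T$ for the unit circle, $\mathbb D$ for the open unit disk, and $\langle f\rangle$ for the mean of $f$ over $\mathbb T$. Functions on $\mathbb T$ are also regarded as functions of the angle. The set of polynomials of degree at most $k$ with $p(0)=1$ is denoted by $\pi_k$.

Let $A\in\mathbb C^{n\times n}$, $n\ge2$, be unitary with distinct eigenvalues $\lambda_1,\dots,\lambda_n$. Let $w_1,\dots,w_n$ be the squared moduli of the coordinates of a unit initial residual $r_0$ in an orthonormal eigenbasis. Then, using [6, 9] for the second formula,

$$\|r_k\|^2=\min_{p\in\pi_k}\sum_j w_j|p(\lambda_j)|^2,\qquad \|r_k^w\|=M_k\equiv\min_{p\in\pi_k}\max_j|p(\lambda_j)| .$$

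Put $\chi(z)=\prod_j(1-\bar\lambda_jz)$. The Lagrange polynomials $l_j$ of the eigenvalues satisfy $|l_j(0)|=1/|\chi'(\lambda_j)|$. The following instance of $\ell^1$–$\ell^\infty$ duality reduces to the formula of [14, Theorem 3.1] when $k=n-1$.

**Lemma 2.1.** *For $0\le k\le n-1$ and $m=n-k$,*

$$\frac1{M_k}=\min_{q\in\pi_{m-1}}\sum_{j=1}^n\frac{|q(\lambda_j)|}{|\chi'(\lambda_j)|}.\tag{2.1}$$

*Proof.* By the Hahn–Banach theorem, $1/M_k$ is the least $\ell^1$-norm of a vector $c$ with $\sum_jc_jp(\lambda_j)=p(0)$ for all $p$ of degree at most $k$. These vectors form an affine space of dimension $m-1$. Interpolation of $pq$ shows that this space contains $c_j=q(\lambda_j)l_j(0)$ for every $q\in\pi_{m-1}$. By dimension, it contains no other vectors. $\square$

### 2.1 Random matrices and a fixed initial residual

**Definition 2.1.** In the *circular $\beta$-ensemble*, $\beta>0$, the eigenvalues have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^\beta$ on $\mathbb T^n$. The weights $(w_j)$ are independent of them and have the Dirichlet distribution with all parameters $\beta/2$. We put

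$$\kappa=\frac1{2\beta}.$$

A Haar unitary matrix $U$ with any fixed unit vector $r_0$ gives $\beta=2$. The symmetric unitary matrix $U^TU$ with any fixed real unit vector gives $\beta=1$, the circular orthogonal ensemble.

We use standard facts on the Szegő recurrence from [19, Chapters 1–3]. For $\alpha_0,\alpha_1,\ldots\in\mathbb D$ let

$$\Phi_0=1,\qquad \Phi_{j+1}=z\Phi_j-\bar\alpha_j\Phi_j^*,\qquad \Phi_j^*(z)=z^j\overline{\Phi_j(1/\bar z)}.\tag{2.2}$$

This recurrence maps $\mathbb D^j$ bijectively onto the monic polynomials of degree $j$ with all zeros in $\mathbb D$. The Blaschke products $B_j=z\Phi_j/\Phi_j^*$ satisfy

$$\Phi_{j+1}^*=\Phi_j^*\,(1-\alpha_jB_j),\qquad B_{j+1}=z\,\frac{B_j-\bar\alpha_j}{1-\alpha_jB_j}.\tag{2.3}$$

Now take the $\alpha_j$ independent and rotation invariant, with $1-|\alpha_j|^2\sim\mathrm{Beta}(s_j,1)$, where $s_j=\beta(j+1)/2$. Let $\eta$ be independent of them and uniform on $\mathbb T$. Define $\lambda_j$ and $w_j$, listed in random order, by

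$$\chi=\Phi_{n-1}^*\,(1-\eta B_{n-1}),\qquad F(z)\equiv\frac{1+\eta B_{n-1}(z)}{1-\eta B_{n-1}(z)}=\sum_jw_j\frac{\lambda_j+z}{\lambda_j-z}.\tag{2.4}$$

By (2.3) and Geronimus' theorem, the Verblunsky coefficients of $\sum_jw_j\delta_{\lambda_j}$ are $-\eta\bar\alpha_{n-2},\dots,-\eta\bar\alpha_0,\eta$. Killip and Nenciu [11, Proposition 4.2] showed that coefficients with this joint law produce the circular $\beta$-ensemble. We work with this realization and write $\mathbb E_j$ for the expectation given $\alpha_0,\dots,\alpha_{j-1}$.

With $m=n-k$, the norm formula for orthogonal polynomials gives $\|r_k\|^2=\prod_{j=m-1}^{n-2}(1-|\alpha_j|^2)$. Hence $\|r_k\|^\beta$ is a product of independent $\mathrm{Beta}(j,1)$ variables, $j=m,\dots,n-1$. For independent factors we have the rule

$$\mathrm{Beta}(a,b)\cdot\mathrm{Beta}(a+b,c)\sim\mathrm{Beta}(a,b+c),\tag{2.5}$$

and therefore, for $1\le k\le n-1$,

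$$\|r_k\|^\beta\sim\mathrm{Beta}(n-k,k),\qquad \mathbb E\log\|r_k\|=-2\kappa H,\qquad H\equiv\sum_{j=m}^{n-1}\frac1j .\tag{2.6}$$

Note that $0\le H-\log(n/m)\le1$.

Two averages will be used repeatedly. First, $|\chi'|=|\Phi_{n-1}^*||B_{n-1}'|$ at the eigenvalues. Averaging over $\eta$ alone and substituting $\bar\eta=B_{n-1}(z)$ gives, for continuous $f$ not depending on $\eta$,

$$\mathbb E_\eta\sum_j\frac{f(\lambda_j)}{|\chi'(\lambda_j)|}=\Big\langle\frac f{|\Phi_{n-1}^*|}\Big\rangle.\tag{2.7}$$

Second, $\mathbb E|\alpha_j|^{2i}=i!/(s_j+1)_i$. The binomial series and Gauss' summation theorem yield

$$\mathbb E|1-\alpha_jb|^{-1}={}_2F_1\big(\tfrac12,\tfrac12;s_j+1;|b|^2\big)\le1+(c(s_j)-1)|b|^2,\qquad |b|\le1,\tag{2.8}$$

with equality for $|b|=1$. Here, by Malmstén's integral for $\log\Gamma$,

$$c(s)\equiv\frac{\Gamma(s)\Gamma(s+1)}{\Gamma(s+\frac12)^2}=\exp\int_0^\infty e^{-st}\tanh(t/4)\,\frac{dt}t\le e^{1/(4s)}.\tag{2.9}$$

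In particular,

$$\tau_n\equiv\mathbb E\,M_{n-1}^{-1}=\mathbb E|\Phi_{n-1}^*(1)|^{-1}=\prod_{j=1}^{n-1}c(\beta j/2).$$

Since $\log c(s)=1/(4s)+O(s^{-3})$, the quotient $\tau_n/n^\kappa$ has a finite positive limit.

### 2.2 Results from probability theory

**(A)** Almost surely $\Phi_j^*$ converges locally uniformly in $\mathbb D$ to a zero-free function $\Phi_\infty^*$, and

$$X_\rho(\theta)\equiv-\log|\Phi_\infty^*(\rho e^{\mathbf i\theta})|=\sqrt{2\kappa}\,\sum_{\ell\ge1}\frac{\rho^\ell}{\sqrt\ell}\,(g_\ell\cos\ell\theta+g_\ell'\sin\ell\theta)$$

with independent standard Gaussian variables $g_\ell,g_\ell'$. See [2, Section 3] and [12, Proposition 2 and Section 1.2].

**(B)** Let $\beta>1/2$ and $W_j=|\Phi_j^*|^{-1}/\tau_{j+1}$. Almost surely the measures $W_j\,d\theta/2\pi$ converge weakly to a measure without atoms. Its mass $\Xi$ is the limit in probability of $\Xi_\rho\equiv\langle e^{X_\rho}\rangle/\mathbb Ee^{X_\rho(0)}$ as $\rho\to1$ [12, Proposition 3 and Theorem 2]. Moreover, $1/\Xi$ is distributed as $\Gamma(1-\kappa)\mathcal E^\kappa$, where $\mathcal E$ is standard exponential. This formula was predicted in [4] and proved in [17]; see also [2, Corollary 2.5].

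**(C)** Let $N$ points $z_j\in\mathbb T$ have density proportional to $\prod_j|1-z_j|^{2\delta}\prod_{i<j}|z_i-z_j|^\beta$ with $\delta>-1/2$, and let $p(z)=\prod_j(z-z_j)/(1-z_j)$. Then $p(e^{\mathbf i\zeta/N})$ converges in distribution, locally uniformly in $\zeta\in\mathbb C$, to a random entire function [13, Corollary 15].

**(D)** Let $V$ be a continuous centered Gaussian process on a compact interval, $\mu$ a probability measure on it, and $a>0$. Then $\mathbb E\big(\int e^{V-\mathbb EV^2/2}\,d\mu\big)^{-a}$ does not decrease when $V$ is replaced by such a process with pointwise larger covariance. This is a case of Kahane's convexity inequality [10].

## 3 Worst-case residual norm

### 3.1 Worst case in step $n-1$

#### 3.1.1 The orthogonal ensemble: an exact distribution

**Theorem 3.1.** *For $\beta=1$ and every $n\ge2$,*

$$\mathbb P\big(\|r_{n-1}^w\|>t\big)=(1-t^2)^{(n-1)/2},\qquad 0\le t\le1 .$$

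The idea is to assign the eigenvalues alternately to two sets. This leads to coordinates in which the sum (2.1) becomes a product. The first part of the next lemma is a known two-spectra theorem, cf. [5].

**Lemma 3.2.** *Let $\Phi=\Phi_\nu$ be generated by (2.2) from $\gamma_0,\dots,\gamma_{\nu-1}\in\mathbb D$, and let $\sigma_1\ne\sigma_2$ lie on $\mathbb T$. Then $P_i=z\Phi-\sigma_i\Phi^*$, $i=1,2$, have simple, strictly interlacing zeros on $\mathbb T$. Every ordered pair of monic polynomials of degree $\nu+1$ with this property arises exactly once. Moreover,*

$$\Big(\sum_{(P_1P_2)(\lambda)=0}\frac1{|(P_1P_2)'(\lambda)|}\Big)^{-1}=\frac{|\sigma_1-\sigma_2|}2\prod_{j=0}^{\nu-1}(1-|\gamma_j|^2).\tag{3.1}$$

*Proof.* The zeros of $P_i$ solve $B=\sigma_i$, where $B=z\Phi/\Phi^*$. They interlace because the argument of $B$ increases strictly on $\mathbb T$.

Conversely, for an interlacing pair the numbers $\sigma_i=-P_i(0)$ are distinct, and we must take $z\Phi=(\sigma_2P_1-\sigma_1P_2)/(\sigma_2-\sigma_1)$. From $P_i^*=-\bar\sigma_iP_i$ we get $\Phi^*=(P_1-P_2)/(\sigma_2-\sigma_1)$, so that $P_i=z\Phi-\sigma_i\Phi^*$. The function $P_1/P_2=(B-\sigma_1)/(B-\sigma_2)$ has degree $\nu+1$ and maps $\mathbb T$ into a line through $0$. It has one simple zero between consecutive poles, so it covers that line $\nu+1$ times. Hence $B$ has degree $\nu+1$ and takes no unimodular value in $\mathbb D$. As $B(0)=0$, we have $|B|<1$ in $\mathbb D$, and the zeros of $\Phi$ lie in $\mathbb D$.

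At a zero of either $P_i$ we have $|(P_1P_2)'|=|\sigma_1-\sigma_2||\Phi|^2|B'|$. By the Christoffel–Darboux formula, the values of $\prod_j(1-|\gamma_j|^2)/(|\Phi|^2|B'|)$ at the zeros of $P_i$ are the weights of a Szegő quadrature rule [19, Section 2.2]. They sum to one for each $i$, which gives (3.1). $\square$

*Proof of Theorem 3.1.* For a monic polynomial $P$, let $\Omega(P)$ be the exterior product of the differentials of its non-leading coefficients. For $Z=\prod_j(z-\lambda_j)$ with $\lambda_j=e^{\mathbf i\theta_j}$,

$$|\Omega(Z)|=\prod_{i<j}|\lambda_i-\lambda_j|\,d\theta_1\cdots d\theta_n .$$

Up to a constant this is the eigenvalue distribution for $\beta=1$, cf. [16]. We express it in the coordinates of Lemma 3.2. Related Jacobians appear in [3, 11].

For fixed $\gamma_j$, the step (2.2) acts on the $j$ free coefficients of $\Phi_j$ as the identity minus an antilinear map with square $|\gamma_j|^2I$. The new constant coefficient is $-\bar\gamma_j$. The real Jacobian of the step is therefore $(1-|\gamma_j|^2)^j$. Also, applying a $2\times2$ matrix to two polynomials of formal degree $j+1$ multiplies their resultant by the $(j+1)$st power of its determinant. By induction,

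$$|\Omega(\Phi)\wedge\overline{\Omega(\Phi)}|\propto\prod_{j<\nu}(1-|\gamma_j|^2)^j\,d^2\gamma_j,\qquad \mathcal R\equiv|\mathrm{Res}(\Phi,\Phi^*)|=\prod_{j<\nu}(1-|\gamma_j|^2)^{j+1}.\tag{3.2}$$

*Even $n=2\nu+2$.* Each $Z$ has exactly two representations $Z=P_1P_2$ as in Lemma 3.2. Since $dZ=P_2\,dP_1+P_1\,dP_2$, Sylvester's determinant gives

$$|\Omega(Z)|=|\mathrm{Res}(P_1,P_2)|\,|\Omega(P_1)\wedge\Omega(P_2)|,\qquad|\mathrm{Res}(P_1,P_2)|=|\sigma_1-\sigma_2|^{\nu+1}\mathcal R .$$

If $\Phi=\sum_j\phi_jz^j$, the non-leading coefficients of $P_i$ are $-\sigma_i$ and $\phi_{j-1}-\sigma_i\bar\phi_{\nu-j}$, $1\le j\le\nu$. Thus

$$|\Omega(Z)|=|\sigma_1-\sigma_2|^{2\nu+1}\,\mathcal R\,|d\sigma_1\wedge d\sigma_2\wedge\Omega(\Phi)\wedge\overline{\Omega(\Phi)}| .$$

By (3.2), the variables

$$(1-|\gamma_j|^2)^2\sim\mathrm{Beta}(j+1,1),\quad 0\le j<\nu,\qquad \tfrac14|\sigma_1-\sigma_2|^2\sim\mathrm{Beta}(\nu+1,\tfrac12)$$

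are independent. Their product is $M_{n-1}^2$ by (3.1), and (2.5) gives $M_{n-1}^2\sim\mathrm{Beta}(1,\nu+\frac12)$.

*Odd $n=2\nu+1$.* Apply Lemma 3.2 to the alternating factorization $Z(z^2)=P_1P_2$, and call the resulting polynomial $\Psi$ instead of $\Phi$. Since $n$ is odd, $P_2(z)=-P_1(-z)$. Hence $\sigma_2=-\sigma_1$, and $z\Psi=(P_1+P_2)/2$ is odd. So $\Psi(z)=\Phi(z^2)$ with $\Phi$ of degree $\nu$, and

$$Z=z\Phi^2-\sigma\Phi^{*2},\qquad \sigma=\sigma_1^2 .$$

By the lemma, this is a bijective parametrization by $(\gamma_0,\dots,\gamma_{\nu-1},\sigma)\in\mathbb D^\nu\times\mathbb T$.

The recurrence coefficients of $\Psi$ are $0,\gamma_0,\dots,0,\gamma_{\nu-1}$. Passing from $Z(z)$ to $Z(z^2)$ doubles both the number of zeros and the modulus of the derivative at them. Therefore (3.1) gives $M_{n-1}=\prod_{j<\nu}(1-|\gamma_j|^2)$.

We have $Z(0)=-\sigma$, and for fixed $\sigma$,

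$$dZ=2z\,(\Phi\,d\Phi-\sigma\Phi^*\,d\Phi^*/z).$$

Sylvester's determinant now gives $|\Omega(Z)|\propto\mathcal R\,|d\sigma\wedge\Omega(\Phi)\wedge\overline{\Omega(\Phi)}|$. The $\gamma_j$ have the same joint law as before, so $M_{n-1}^2\sim\mathrm{Beta}(1,\nu)$.

In both cases $M_{n-1}^2\sim\mathrm{Beta}(1,(n-1)/2)$, as claimed. $\square$

**Example 3.1.** Let $\beta=1$ and $n=10^4$. By (2.6), the median residual norm in step $n-1$ is about $6.9\cdot10^{-5}$ for a fixed real initial residual. By Theorem 3.1, it is about $1.2\cdot10^{-2}$ in the worst case.

#### 3.1.2 General $\beta>1/2$: a limit distribution

**Theorem 3.3.** *For $\beta>1/2$, the variables $\tau_n\|r_{n-1}^w\|$ converge in distribution to $\Gamma(1-\kappa)\,\mathcal E^\kappa$. In particular, for Haar unitary matrices and $t\ge0$,*

$$\lim_{n\to\infty}\mathbb P\big(n^{1/4}\|r_{n-1}^w\|>t\big)=e^{-(t/t_0)^4},\qquad t_0=\frac{\Gamma(3/4)}{G(3/2)^2}\approx1.072,$$

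*where $G$ is the Barnes function.*

Regard $1/M_{n-1}$ as a function $T(\eta)$. Since $\bar\eta=B_{n-1}(\lambda_j)$, formula (2.7) shows that $T/\tau_n$ has the Fourier coefficients $\langle W_{n-1}B_{n-1}^\ell\rangle$. We show that those with $\ell\ne0$ tend to zero, and then that the high frequencies are uniformly negligible. The first step is the analogue for the exponent $-1$ of [12, equation (9)], and we give a direct proof.

**Lemma 3.4.** *For $\beta>1/2$ and each integer $\ell\ne0$, $\langle W_NB_N^\ell\rangle\to0$ in probability as $N\to\infty$.*

*Proof.* Fix $R>1$ and put $j=\lfloor N/R\rfloor$. For $z,z'\in\mathbb T$, $\omega=z\bar z'$, $j\le i\le N$ and integers $u$, define

$$x_i(u)=\omega^{-\ell i}\;\frac{\mathbb E_j\big[W_i(z)W_i(z')\,(B_i(z)\overline{B_i(z')})^u\big]}{W_j(z)W_j(z')} .$$

By (2.3), passing from $i$ to $i+1$ multiplies $W_iB_i^u$ by

$$z^u\,(1-\alpha_iB_i)^{-1/2-u}\,(1-\overline{\alpha_iB_i})^{-1/2+u}/c(s_i).$$

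Expand in powers of $\alpha_i$ and $\bar\alpha_i$ as in (2.8). We have $\mathbb E|\alpha_i|^2=4\kappa/i+O(i^{-2})$, and for fixed $u$ the higher terms contribute $O(i^{-2})$ in total. For large $N$ this gives

$$\omega^{\ell-u}x_{i+1}(u)=\Big(1-\frac{8\kappa u^2}i\Big)x_i(u)+\frac\kappa i\sum_\pm(1\pm2u)^2x_i(u\pm1)+O\big(i^{-2}|x_i(0)|\big).$$

Since $|x_i(u)|\le|x_i(0)|$, the case $u=0$ shows that all $|x_i(u)|$ are bounded by a constant $C_R$. The cases $u=\ell\pm1$ then give $x_{i+1}(u)=\omega^{\pm1}x_i(u)+O(1/i)$. If $|z-z'|>\delta$, summing this relation shows that the partial sums of $x_i(\ell\pm1)$ are bounded independently of $N$. Summation by parts in the case $u=\ell$ yields $|x_N(\ell)|\le R^{-8\kappa\ell^2}+o(1)$, uniformly for $|z-z'|>\delta$. Hence

$$\mathbb E_j|\langle W_NB_N^\ell\rangle|^2\le\big(R^{-8\kappa\ell^2}+o(1)\big)\langle W_j\rangle^2+C_R\iint_{|z-z'|\le\delta}W_j(z)W_j(z')\,|dz|\,|dz'| .$$

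Let $N\to\infty$ and then $\delta\to0$. The limit measure in (B) has no atoms, so the upper limit of the left side is almost surely at most $R^{-8\kappa\ell^2}\Xi^2$. By Jensen's inequality and Fatou's lemma,

$$\limsup_N\mathbb E\min\big(1,|\langle W_NB_N^\ell\rangle|^2\big)\le\mathbb E\min\big(1,R^{-8\kappa\ell^2}\Xi^2\big).$$

Now let $R\to\infty$. $\square$

**Lemma 3.5.** *As $t\to0$, $\ \sup_n\tau_n^{-1}\,\mathbb E|T(\eta e^{\mathbf it})-T(\eta)|\to0$.*

*Proof.* By (2.4), replacing $\eta$ by $\eta e^{\mathbf it}$ turns $\chi$ into

$$\chi_t=e^{\mathbf it/2}\,\chi\,\big(\cos\tfrac t2-\mathbf iF\sin\tfrac t2\big).\tag{3.3}$$

Its zeros $\lambda_j(t)$ are simple and move continuously. The two values of $T$ have the same mean, so the mean modulus of their difference is twice the mean of its positive part. Comparing the sums term by term gives

$$\tau_n^{-1}\,\mathbb E|T(\eta e^{\mathbf it})-T(\eta)|\le2\,\widetilde{\mathbb E}\Big(1-\frac{|\chi'(\lambda_1)|}{|\chi_t'(\lambda_1(t))|}\Big)^+,\tag{3.4}$$

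where $\widetilde{\mathbb E}$ refers to the probability measure with density $n/(\tau_n|\chi'(\lambda_1)|)$.

By rotation invariance we may put $\lambda_1=1$. Under the new measure the other eigenvalues have the law in (C) with $2\delta=\beta-1$, and the weights keep their law and their independence of the eigenvalues. With $p$ as in (C), the variables

$$S_1=\frac1n\sum_{j\ge2}\frac1{1-\lambda_j}=\frac{p'(1)}n,\qquad S_2=\frac1{n^2}\sum_{j\ge2}\frac1{|1-\lambda_j|^2}=\frac{p'(1)+p''(1)-p'(1)^2}{n^2}$$

are therefore tight as $n$ varies. So are

$$S_3=\sum_{j\ge2}\frac{w_j}{1-\lambda_j},\qquad S_4=\frac1n\sum_{j\ge2}\frac{w_j}{|1-\lambda_j|^2},\qquad S_5=nw_1 .$$

Indeed, given the eigenvalues their means are $S_1$, $S_2$ and $1$, and the variance of $S_3$ is at most $2S_2/\beta$.

Suppose that all $|S_i|\le D$, where $D\ge1$. For $z=1+\zeta/n$ with $|\zeta|\le1/(2\sqrt D)$ we have $|z-1|\le|1-\lambda_j|/2$ for $j\ge2$, and thus

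$$\log p(z)=\zeta S_1+O(|\zeta|^2S_2),\qquad F(z)=1-2z\big(S_5/\zeta+S_3+O(|\zeta|S_4)\big).$$

Consequently $f(\zeta)=n\chi(z)/\chi'(1)=\zeta p(z)$ and $fF$ are analytic on this disk and bounded in terms of $D$ alone. Also $f(0)=0$ and $f'(0)=1$.

By (3.3), Rouché's theorem and Cauchy's estimates, $n(\lambda_1(t)-1)=O_D(t)$ and $|\chi_t'(\lambda_1(t))/\chi'(1)|=1+O_D(t)$ for small $t$. Hence (3.4) is at most $O_D(|t|)+2\,\widetilde{\mathbb P}(\max_i|S_i|>D)$. Let $t\to0$ and then $D\to\infty$. $\square$

*Proof of Theorem 3.3.* The $L$th Fejér mean of $T/\tau_n$ is

$$\sum_{|\ell|<L}\Big(1-\frac{|\ell|}L\Big)\eta^\ell\,\langle W_{n-1}B_{n-1}^\ell\rangle .$$

The quantity in Lemma 3.5 is at most $2$ for all $t$. By that lemma, the Fejér means approximate $T/\tau_n$ in $L^1$ as $L\to\infty$, uniformly in $n$. For fixed $L$ they converge to $\Xi$ in probability, by (B) and Lemma 3.4. Thus $T/\tau_n\to\Xi$ in probability, and (B) gives the first claim. For $\beta=2$,

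$$\tau_n=G(3/2)^2\,\frac{G(n)G(n+1)}{G(n+1/2)^2}=(1+o(1))\,G(3/2)^2\,n^{1/4}.\qquad\square$$

### 3.2 Worst case in a general step $k$

From now on, $C$ denotes constants that depend at most on $\beta$ and on the exponent $a$ below.

**Theorem 3.6.** *Let $\beta>1/2$ and $a>0$. For all $n\ge2$ and $1\le k\le n-1$,*

$$\mathbb E\|r_k^w\|^{-1}\le e^\kappa\Big(1-\frac kn\Big)^{-\kappa},\qquad \mathbb E\|r_k^w\|^a\le C\Big(1-\frac kn\Big)^{a\kappa}.\tag{3.5}$$

*In particular, $\mathbb E\|r_k^w\|$ lies between two constant multiples of $(1-k/n)^\kappa$. Moreover,*

$$0\le\mathbb E\log\frac{\|r_k^w\|}{\|r_k\|^{1/2}}\le C,\qquad \mathbb P\Big(\frac1t\le\frac{\|r_k^w\|}{\|r_k\|^{1/2}}\le t\Big)\ge1-\frac C{\sqrt t}\quad(t\ge1).\tag{3.6}$$

The first bound in (3.5) needs only one good polynomial in (2.1). For the second we must control all polynomials, including those adapted to the eigenvalues. For a positive continuous weight $W$ on $\mathbb T$ put

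$$J_m(W)=\min_{q\in\pi_{m-1}}\langle|q|W\rangle .$$

We first replace the eigenvalues by the weight $e^{X_\rho}$ from (A).

**Lemma 3.7.** *If $n/2\le k\le n-1$, $m=n-k$ and $\rho=1-1/n$, then $\mathbb EM_k^a\le C\,\mathbb EJ_m(e^{X_\rho})^{-a}$.*

*Proof.* Let $q$ be optimal in (2.1), and let $g(z)=(1+z+\dots+z^k)/(k+1)$. For $u\in\mathbb T$ the polynomial $q(z)g(\bar uz)$ has degree less than $n$. Expand its quotient by $\chi$ in partial fractions and put $z=\rho u$. Since $g(\rho)\ge1/e$,

$$\Big|\frac{q(\rho u)}{\chi(\rho u)}\Big|\le e\sum_j\frac{|q(\lambda_j)|}{|\chi'(\lambda_j)|}\cdot\frac{|g(\bar u\lambda_j)|}{|\rho u-\lambda_j|}.$$

By the Cauchy–Schwarz inequality, the mean over $u$ of the last factor is at most $((k+1)(1-\rho^2))^{-1/2}\le\sqrt2$. As $|\chi|\le2|\Phi_{n-1}^*|$ in $\mathbb D$, we obtain

$$J_m\big(|\Phi_{n-1}^*(\rho\,\cdot)|^{-1}\big)\le8/M_k .\tag{3.7}$$

Next we show that

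$$\mathbb E_{n-1}|\Phi_\infty^*(z)|^{-1}\le C\,|\Phi_{n-1}^*(z)|^{-1},\qquad|z|=\rho .\tag{3.8}$$

Put $b_j=|B_j(z)|^2$ and $\xi_j=|1-\alpha_jB_j(z)|^{-1}$. By (2.3),

$$b_{j+1}=\rho^2\big(1-(1-b_j)(1-|\alpha_j|^2)\,\xi_j^2\big).$$

Choose $D$ with $c(s_j)-1+1/(s_j+1)\le D/j$ for all $j\ge1$. By subharmonicity, the mean of $\xi_j^3$ over the argument of $\alpha_j$ is at least one. Together with (2.8), this gives

$$\mathbb E_j\xi_j\le1+\frac{Db_j}j,\qquad \mathbb E_j[\xi_jb_{j+1}]\le\rho^2\Big(c(s_j)-(1-b_j)\frac{s_j}{s_j+1}\Big)\le\rho^2b_j+\frac Dj .$$

Since $n(1-\rho^2)\ge1$, the variables $L_j=|\Phi_j^*(z)|^{-1}(1+Dnb_j/j)$ satisfy

$$\mathbb E_jL_{j+1}\le(1+D^2n/j^2)\,L_j .$$

We have $\sum_{j\ge n-1}n/j^2\le4$ and $L_{n-1}\le(1+2D)|\Phi_{n-1}^*(z)|^{-1}$. Fatou's lemma now proves (3.8).

Integrating (3.8) against $|q|$, for $q$ in a countable dense subset of $\pi_{m-1}$, and using (3.7), we get $\mathbb E_{n-1}J_m(e^{X_\rho})\le C/M_k$. Jensen's inequality for $x^{-a}$ completes the proof. $\square$

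The next lemma is deterministic. It bounds $J_m(W)$ in terms of the averages of $W$ over arcs of length comparable to $1/m$. Its proof follows the classical passage from a Bernstein inequality to a sampling inequality, cf. [15]. Distances between angles are measured on the circle.

**Lemma 3.8.** *There is an absolute integer $K$ with the following property. Divide $\mathbb T$ into $N=Km$ equal arcs $I_i$ with midpoints $\theta_i$, let $\omega_i$ be the average of $W$ over $I_i$, and put*

$$h(\theta)=\min_i\big(\log\omega_i+\sqrt{m|\theta-\theta_i|}\,\big).$$

*Then $J_m(W)\ge e^{\langle h\rangle}/(2e)$.*

*Proof.* Let $q\in\pi_{m-1}$ and $S=\langle|q|e^h\rangle$. Since $\langle\log|q|\rangle\ge0$, Jensen's inequality gives $S\ge e^{\langle h\rangle}$.

By construction $|h(\theta)-h(\phi)|\le\sqrt{m|\theta-\phi|}$. Extend $h$ harmonically to $\mathbb D$, and by $h(1/\bar z)=h(z)$ to the exterior. The mean of $|t|^{1/2}$ under the Poisson kernel of radius $r$ is $O(\sqrt{1-r})$. Hence $|h(z)-h(u)|$ is bounded by an absolute constant for $u\in\mathbb T$ and $|z-u|\le1/(2m)$.

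The function $|q|e^h$ is subharmonic in $\mathbb D$, and $|z^{-m}q|e^h$ is subharmonic in the exterior, including infinity. So the mean of $|q|e^h$ over $|z|=r$ is at most $\max(1,r^m)S$. Cauchy's formula bounds $|q'(u)|$ by $2m$ times the mean of $|q(u(1+v/(2m)))|$ over $v\in\mathbb T$. Multiplying by $e^{h(u)}$ and averaging over $u$ first, we obtain

$$\langle|q'|e^h\rangle\le C_0\,mS$$

with an absolute constant $C_0$.

For $K\ge4$ we have $|h-h(\theta_i)|\le1$ on $I_i$. Also $e^{h(\theta_i)}\le\omega_i$, and $|q|\le\min_{I_i}|q|+\int_{I_i}|q'|\,d\theta$ on $I_i$. Therefore

$$S\le\frac eN\sum_i\omega_i\min_{I_i}|q|+\frac{2\pi e^2}N\langle|q'|e^h\rangle\le e\,\langle|q|W\rangle+\frac{2\pi e^2C_0}K\,S .$$

It remains to choose $K\ge\max(4,4\pi e^2C_0)$. $\square$

**Lemma 3.9.** *For $\beta>1/2$, $1\le m\le n$ and $\rho=1-1/n$, we have $\mathbb EJ_m(e^{X_\rho})^{-a}\le C(m/n)^{a\kappa}$.*

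*Proof.* We use the notation of Lemma 3.8 with $W=e^{X_\rho}$. Split the series in (A) as $X_\rho=Y+V$, where $Y$ contains the frequencies $\ell\le N$. The two parts are independent, and $\langle Y\rangle=0$. Let $v_i$ be the average of $e^V$ over $I_i$. We claim that

$$\mathbb Ev_i^{-a}\le C(m/n)^{a\kappa}.\tag{3.9}$$

For $y\in\mathbb D$,

$$\operatorname{Re}\sum_{\ell>N}\frac{y^\ell}\ell\le3-\log|1-y^N| .$$

If $N|1-y|>1$, this holds because summation by parts bounds the left side by $2$. Otherwise it follows from $\operatorname{Re}\sum_{\ell\le N}y^\ell/\ell\ge\log N-1$ and $|1-y^N|\le N|1-y|$.

Taking $y=\rho^2e^{\mathbf it}$, we see that the covariance of $V$ is at most that of $X_{\rho^N}(N\theta)+\sqrt{6\kappa}\,g$, where $g$ is an independent standard Gaussian variable. The map $\theta\mapsto N\theta$ sends $I_i$ onto the whole circle. Hence (D) gives

$$\mathbb Ev_i^{-a}\le C\,e^{-a\,\mathbb EV^2/2}\;\mathbb E\,\Xi_{\rho^N}^{-a}.$$

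For $r<r'$, the process $X_{r'}$ is distributed as $X_r$ plus an independent centered Gaussian process. By Jensen's inequality, $\mathbb E(\Xi_r+\varepsilon)^{-a}$ increases with $r$ for each $\varepsilon>0$. So (B) gives $\mathbb E\,\Xi_r^{-a}\le\mathbb E\,\Xi^{-a}<\infty$. Finally,

$$\tfrac12\mathbb EV^2=\kappa\sum_{\ell>N}\frac{\rho^{2\ell}}\ell\ge\kappa\big(-\log(1-\rho^2)-1-\log N\big)\ge\kappa\log\frac n{2eN},$$

and (3.9) follows.

Next, $\omega_ie^{-Y(\theta)}/v_i$ is the mean of $e^{Y(\phi)-Y(\theta)}$ under the probability measure on $I_i$ proportional to $e^{V(\phi)}d\phi$. Moreover,

$$\operatorname{Var}\big(Y(\theta+t)-Y(\theta)\big)\le2\kappa\sum_{\ell\le N}\frac{\min(4,\ell^2t^2)}\ell\le C\log(2+N|t|).$$

Jensen's inequality, independence and (3.9) yield

$$\mathbb E\big(e^{Y(\theta)}/\omega_i\big)^a\le C\,(m/n)^{a\kappa}\,(6+N|\theta-\theta_i|)^C .$$

By Lemma 3.8 and $\langle Y\rangle=0$,

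$$J_m(W)^{-a}\le Ce^{a\langle Y-h\rangle}\le C\langle e^{a(Y-h)}\rangle .$$

For every $\theta$, the definition of $h$ gives

$$\mathbb Ee^{a(Y(\theta)-h(\theta))}\le C\Big(\frac mn\Big)^{a\kappa}\sum_i(6+N|\theta-\theta_i|)^C\,e^{-a\sqrt{N|\theta-\theta_i|/K}} .$$

The midpoints have spacing $2\pi/N$, so the sum is bounded independently of $N$ and $\theta$. $\square$

*Proof of Theorem 3.6.* Take $q=\Phi_{m-1}^*$ in (2.1). By (2.3) and (2.7)–(2.9),

$$\mathbb EM_k^{-1}\le\mathbb E\big\langle|\Phi_{m-1}^*/\Phi_{n-1}^*|\big\rangle=\prod_{j=m}^{n-1}c(\beta j/2)\le e^{\kappa H}.\tag{3.10}$$

This proves the first bound in (3.5). The second follows from Lemmas 3.7 and 3.9 if $k\ge n/2$, and from $M_k\le1$ otherwise. The lower bound on $\mathbb EM_k$ follows from Jensen's inequality.

Jensen's inequality also gives $-\kappa H\le\mathbb E\log M_k\le-\kappa H+C$. In view of (2.6), this is the first part of (3.6).

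For the second part, the product representation of $\|r_k\|^\beta$ and $\kappa<1$ give

$$\mathbb E\|r_k\|^{\pm1/2}=\prod_{j=m}^{n-1}\frac j{j\pm\kappa}\le C(m/n)^{\pm\kappa}.$$

Thus $(n/m)^\kappa M_k$, $(n/m)^\kappa\|r_k\|^{1/2}$ and their reciprocals all have bounded means. By Markov's inequality, each of the four exceeds $\sqrt t$ with probability at most $C/\sqrt t$. $\square$

## 4 Concluding discussion

*1. Worst case vs. fixed initial residual.* For a Haar unitary matrix, the quotient $\|r_k^w\|/\|r_k\|$ is of order $(1-k/n)^{-1/4}$ in probability. It stays bounded while a fixed fraction of the steps remains, and it reaches the order $n^{1/4}$ in step $n-1$. For the circular orthogonal ensemble the order in that step is $n^{1/2}$.

*2. The role of eigenvalue repulsion.* The square-root relation does not hold for every random spectrum on the circle. For independent eigenvalues, the Appendix shows that both residual norms in step $n-1$ are exponentially small in $\sqrt n$, and that their logarithms agree to first order.

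*3. Limits of the results.* Theorem 3.6 concerns each step separately and does not identify the best constants. The bound (3.10) holds for every $\beta>0$, but the matching bound and Theorem 3.3 use $\beta>1/2$ through (B). The range $0<\beta\le1/2$ and Haar distributed real orthogonal matrices are not covered.

## Appendix

A Brownian limit for the maximum modulus of a polynomial with independent zeros on $\mathbb T$ was obtained in [20]. The following is a variant for the derivative at the zeros.

**Proposition A.1.** *Let the eigenvalues be independent and uniform on $\mathbb T$, and let $b$ be a Brownian bridge on $[0,1]$. Then*

$$-\frac{\log\|r_{n-1}^w\|}{\sqrt n}\ \longrightarrow\ \pi\Big(\max b-\int_0^1b\Big)\qquad\text{in distribution.}$$

*If $r_0$ is uniform on the complex unit sphere and independent of $A$, then $\log\|r_{n-1}^w\|/\log\|r_{n-1}\|\to1$ in probability.*

*Proof.* Write $\lambda_j=e^{\mathbf i\theta_j}$ and $f_r(t)=-\log|1-re^{\mathbf it}|$. Put $\rho=1-1/n$ and $S(\theta)=\sum_jf_\rho(\theta-\theta_j)$. The function

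$$e^{(f_1(t)-f_\rho(t))/2}=\big(\rho+n^{-2}|1-e^{\mathbf it}|^{-2}\big)^{1/4}$$

is at least $\rho^{1/4}$ and has mean $1+O(1/n)$. Condition on $\theta_j$, apply Markov's inequality, and take a union bound over $j$. With probability tending to one, $-\log|\chi'(\lambda_j)|=S(\theta_j)+O(\log n)$ for all $j$. By (2.1) we then have $-\log M_{n-1}=\max_jS(\theta_j)+O(\log n)$.

The increment $f_\rho(\cdot+t)-f_\rho$ has mean zero, mean square $O(|t|)$, and modulus at most $\log(1+n|t|)\le\sqrt{n|t|}$. Hence $\mathbb E|S(\theta+t)-S(\theta)|^4\le Cn^2t^2$, and $S/\sqrt n$ is tight in $C(\mathbb T)$. Since $f_\rho\to f_1$ in $L^2$, the central limit theorem shows that its limit is Gaussian with covariance $\frac12\sum_{\ell\ge1}\ell^{-2}\cos\ell t$. This is the covariance of $\pi(b(\theta/2\pi)-\int b)$. The $\theta_j$ become dense, so the first claim follows.

The second claim follows from the first, because the limit is almost surely positive, $\min_j\sqrt{w_j}\,M_{n-1}\le\|r_{n-1}\|\le M_{n-1}$, and $\mathbb P(\min_jw_j<n^{-3})\le1/n$. $\square$
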